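# PRIMAL SUPERLINEAR CONVERGENCE OF STABILIZED SQP FROM ALMOST EVERY NEARBY STARTING POINT: GENERIC ANALYTIC OBJECTIVES UNDER STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under second-order sufficiency, the stabilized sequential quadratic programming method (sSQP) converges quadratically in the primal-dual space without any constraint qualification. Fernández, Izmailov, and Solodov asked whether its primal part converges Q-superlinearly. Wu, Wang, and Hu recently constructed a trajectory along which it does not, and proposed a modified method. We study the typical behavior of the unmodified method. Fix real analytic constraints in $n\ge2$ variables, which may be arbitrarily degenerate, a feasible point, and a strictly complementary multiplier. Suppose that the objective is analytic, that it makes this pair a Karush–Kuhn–Tucker point, and that its second and third derivatives at the point belong to a certain open set of full measure. We prove that then, from almost every nearby starting point, every primal coordinate converges with Q-order two, and hence Q-superlinearly. The proof rests on a general criterion for componentwise fast convergence of quadratically convergent analytic iterations. Some restriction on the problem is necessary. We construct a strongly convex polynomial problem, satisfying the linear independence constraint qualification but not strict complementarity, on which the primal error increases infinitely often from almost every nearby starting point with nonnegative multiplier.

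**Key words.** stabilized sequential quadratic programming, degenerate constraints, primal superlinear convergence, Q-order, genericity, log canonical threshold

**AMS subject classifications.** 90C30, 90C55, 65K05, 32S05

## 1. Introduction

We study the problem

$$
\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ \ g(x)\le0, \tag{1.1}
$$

where $f:\mathbf R^n\to\mathbf R$, $h:\mathbf R^n\to\mathbf R^l$, and $g:\mathbf R^n\to\mathbf R^m$ are real analytic near a feasible point $\bar x$. Let $L(x,\lambda,\mu)=f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle$ be the Lagrangian. The Karush–Kuhn–Tucker (KKT) points are the zeros of the residual

$$
\sigma(x,\lambda,\mu)=\left\|\left(\frac{\partial L}{\partial x}(x,\lambda,\mu),\ h(x),\ \min\{\mu,-g(x)\}\right)\right\|. \tag{1.2}
$$

We write $\mathcal M(\bar x)$ for the set of multipliers at $\bar x$, and $A$ and $N$ for the sets of inequality constraints active and inactive there. Strict complementarity means that $\bar\mu_A>0$ and $\bar\mu_N=0$. It is automatic when $m=0$, and it puts no restriction on the constraint gradients.

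At an iterate $z=(x,\lambda,\mu)$ with $\sigma=\sigma(z)>0$, the *stabilized sequential quadratic programming* method (sSQP) solves a quadratic program in the primal-dual space. Its stationary points $z^+=(x^+,\lambda^+,\mu^+)$ are the solutions of

$$
\begin{gathered}
\frac{\partial L}{\partial x}(x,\lambda^+,\mu^+)+\frac{\partial^2L}{\partial x^2}(z)(x^+-x)=0,\\
h(x)+h'(x)(x^+-x)-\sigma(\lambda^+-\lambda)=0,\\
0\le\mu^+\perp\ \sigma(\mu^+-\mu)-g(x)-g'(x)(x^+-x)\ge0 .
\end{gathered}\tag{1.3}
$$

If there are several, the one closest to $z$ is taken. The method stops if $\sigma=0$.

The method was introduced by Wright [15] for problems with dependent constraint gradients, and was analyzed further by Hager [11]. Fernández and Solodov [8] proved local quadratic primal-dual convergence under the second-order sufficient condition (SOSC) alone. For equality constraints, Izmailov and Solodov [13] weakened SOSC to noncriticality of the multiplier.

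A primal-dual Q-rate need not be inherited by the primal sequence, because some primal iterates may be accidentally much more accurate than the accompanying multipliers. Fernández, Izmailov, and Solodov [7] showed that, near a noncritical multiplier, this does not spoil the primal rate of SQP, of linearly constrained Lagrangian methods, or of sequential quadratically constrained quadratic programming. They left the case of sSQP open [7, section 4.4]. In their example one step increases the primal error, after which the rate becomes superlinear. Fernández [6] proved a two-step primal estimate.

Wu, Wang, and Hu [16] recently answered the question, as literally posed, in the negative. For a polynomial problem satisfying SOSC and the linear independence constraint qualification (LICQ), they construct a curve of starting points from which the primal error increases infinitely often. They also characterize primal superlinear convergence in terms of the steps actually taken, and recover a primal quadratic rate by changing the multiplier update.

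These results do not say what to expect when the original method is run. Is failure confined to specially chosen problems and starting points, or can it be the rule? We prove one theorem in each direction.

The first is Theorem 4.6. Let $n\ge2$, and fix analytic constraints, a feasible point $\bar x$, and a strictly complementary pair $(\bar\lambda,\bar\mu)$. Consider the analytic objectives for which $(\bar\lambda,\bar\mu)\in\mathcal M(\bar x)$. If $(f''(\bar x),f'''(\bar x))$ lies in a certain open set of full measure, then from almost every starting point near $(\bar x,\bar\lambda,\bar\mu)$,

$$
\frac{\log|x_i^{k+1}-\bar x_i|}{\log|x_i^{k}-\bar x_i|}\to2,\qquad i=1,\dots,n. \tag{1.4}
$$

We call property (1.4) *Q-order two*. It is slightly weaker than a Q-quadratic rate, and it implies $\|x^{k+1}-\bar x\|=o(\|x^k-\bar x\|^q)$ for every $q<2$.

The genericity here does not remove the degeneracy for which sSQP was designed. Changing $f''(\bar x)$ and $f'''(\bar x)$ leaves the feasible set, the constraint Jacobian, and $\mathcal M(\bar x)$ as they were. The set of admissible derivatives also does not depend on the terms of order four and higher.

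The second result, Theorem 4.7, shows that discarding a null set of starting points is not enough for all problems. We construct a strongly convex polynomial problem with one weakly active convex constraint, satisfying LICQ, on which primal superlinear convergence fails from *almost every* nearby starting point with $\mu^0\ge0$.

The positive result cannot be obtained by estimating one step at a time, since by [7, Example 4.1] single steps may be bad. We follow instead the *direction* of the primal-dual error over the whole run, and bound the volume of the set of starting points for which this direction comes too close to the dual subspace. Volume estimates of this kind, obtained from the singularities of the Jacobian of an iterate, come from complex dynamics; see Fornæss and Sibony [9] and Favre and Jonsson [5]. Log canonical thresholds are used for an arithmetic analogue in [14]. Those results concern holomorphic or algebraic self-maps of projective varieties. Here the direction map is real, contains a square root, is perturbed by higher-order terms, and varies in a family restricted by the fixed constraints. Componentwise fast convergence was previously established by Gould, Orban, Sartenaer, and Toint [10] for path-following methods, where the path prescribes the direction of the error.

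We end this section with notation. All norms are Euclidean, and "almost every" and "null" refer to Lebesgue measure. By $\mathbf S_2$ and $\mathbf S_3$ we denote the spaces of symmetric bilinear and trilinear forms on $\mathbf R^n$. For $D\in\mathbf S_3$, $D[x]$ is a symmetric matrix and $D[x,x]$ is a vector. Real analytic functions are identified with their local holomorphic extensions. A *unit* is an analytic function without zeros. The letter $C$ denotes positive constants that may change from line to line, and $a\asymp b$ means $a/C\le b\le Ca$.

## 2. The leading term of the sSQP iteration

In this section $m=0$, $\bar x=0$, and $\bar\lambda\in\mathcal M(0)$. Put

$$
B=h'(0),\qquad G=h''(0),\qquad H=\frac{\partial^2L}{\partial x^2}(0,\bar\lambda),\qquad D=\frac{\partial^3L}{\partial x^3}(0,\bar\lambda).
$$

Thus $G[x]$ is an $l\times n$ matrix and $G[x,x]\in\mathbf R^l$. Let $R=\operatorname{im}B$ and $\rho=\dim R$, and let $\Pi$ be the orthogonal projector onto $R^\perp$. Then $\mathcal M(0)=\bar\lambda+R^\perp$. We write

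$$
\lambda=\bar\lambda+\eta+\nu,\quad \eta\in R,\ \nu\in R^\perp,\qquad v=(x,\eta)\in V=\mathbf R^n\times R .
$$

The distance from $(x,\lambda)$ to $\{0\}\times\mathcal M(0)$ is $\|v\|$. Let $S$ be the unit sphere of $V$.

Define the self-adjoint operator $K:V\to V$ and the function $\hat\sigma$ by

$$
Kv=(Hx+B^{\rm T}\eta,\ Bx),\qquad \hat\sigma(v)=\|Kv\| .
$$

The operator $K$ is nonsingular exactly when $\bar\lambda$ is noncritical in the sense of [7, 13], and in particular under SOSC. We assume this for the rest of the section. For $v\ne0$, set

$$
\begin{gathered}
F(v)=K^{-1}\Big(\tfrac12D[x,x]+p(v),\ c(v)\Big),\\
p(v)=G[x]^{\rm T}\Big(\eta+\frac{\Pi G[x,x]}{2\hat\sigma(v)}\Big),\qquad c(v)=\tfrac12(I-\Pi)G[x,x]-\hat\sigma(v)\eta .
\end{gathered}\tag{2.1}
$$

The map $F$ is analytic on $V\setminus\{0\}$ and positively homogeneous of degree two.

**LEMMA 2.1.** *There are maps $\Phi$ and $\Omega$, analytic near $\{0\}\times S\times\{0\}$ in $\mathbf R\times S\times R^\perp$, with the following property. For $u\in S$, small $r>0$, and small $\nu$, the system (1.3) at $(v,\nu)=(ru,\nu)$ has the unique solution*

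$$
v^+=r^2\Phi(r,u,\nu),\qquad \nu^+=\nu+r\,\Omega(r,u,\nu). \tag{2.2}
$$

*Moreover, $\Phi(0,u,0)=F(u)$.*

*Proof.* Write $u=(\xi,e)$. The vector $(\partial L/\partial x,h)$ vanishes at $v=0$ for all $\nu$. Hence $\sigma/r$ extends analytically to $r=0$, with the value $\hat\sigma(u)>0$ at $(0,u,0)$.

Substitute $x^+=r^2\xi^+$, $\eta^+=r^2e^+$, and $\nu^+=\nu+r\omega$ into (1.3). Since $B^{\rm T}\nu=B^{\rm T}\omega=0$, both equations are divisible by $r^2$. After division we have a square linear system for $(\xi^+,e^+,\omega)$ whose coefficients are analytic in $(r,u,\nu)$. At $r=0$, $\nu=0$ it reads

$$
H\xi^++B^{\rm T}e^+=\tfrac12D[\xi,\xi]-G[\xi]^{\rm T}(\omega-e),\qquad
B\xi^+=\tfrac12G[\xi,\xi]+\hat\sigma(u)(\omega-e). \tag{2.3}
$$

Applying $\Pi$ to the second equation gives $\omega=-\Pi G[\xi,\xi]/(2\hat\sigma(u))$. The remaining equations give $(\xi^+,e^+)=F(u)$. Thus (2.3) is nonsingular for each $u\in S$. The assertion follows from Cramer's rule and the compactness of $S$. □

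We shall need to know how the Jacobian of $F$ depends on $D$. Introduce the quadratic form

$$
Q(v)=\hat\sigma(v)^2+\langle Hx+B^{\rm T}\eta,\ B^{\rm T}\eta\rangle . \tag{2.4}
$$

It is positive definite on each of the subspaces $\mathbf R^n\times\{0\}$ and $\{0\}\times R$, but it may be indefinite on $V$.

**LEMMA 2.2.** *Up to a unit, $\det F'(v)$ equals*

$$
J(v,D)=Q(v)\det\big(D[x]+W(v)\big). \tag{2.5}
$$

*Here $W(v)$ is an $n\times n$ matrix, defined where $Q(v)\neq0$, independent of $D$, and positively homogeneous of degree one. Both $J$ and $QW$ extend analytically to all $v\ne0$. For $\eta\ne0$,*

$$
\langle W(0,\eta)\xi,\xi\rangle=\langle\eta,G[\xi,\xi]\rangle\qquad\forall\,\xi\in\mathbf R^n. \tag{2.6}
$$

*Proof.* With subscripts denoting partial derivatives, $c_\eta=-(\hat\sigma I+\eta\,\hat\sigma_\eta^{\rm T})$ and $\hat\sigma_\eta=B(Hx+B^{\rm T}\eta)/\hat\sigma$. Hence $\det c_\eta=(-\hat\sigma)^\rho Q/\hat\sigma^2$. The Schur complement formula gives (2.5) with $W=p_x-p_\eta c_\eta^{-1}c_x$. Cramer's rule shows that $QW$ is analytic. At $x=0$ we have $p_\eta=0$ and $p_x\xi=G[\xi]^{\rm T}\eta$, which gives (2.6). □

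## 3. Componentwise convergence in a general framework

We now consider any iteration of the form (2.2). Here $V$ is a Euclidean space of dimension at least two with unit sphere $S$, the variable $\nu$ belongs to another Euclidean space, and $\Phi$ and $\Omega$ are analytic near $\{0\}\times S\times\{0\}$. Its *leading term* is the map $F(ru)=r^2\Phi(0,u,0)$.

The mechanism is as follows. Two steps multiply $\log\|v\|$ by about four. For a component of $v$ to be persistently much smaller than $\|v\|$, a set of directions of positive volume must be squeezed toward a hyperplane at a comparable rate. This is impossible if two steps can raise volumes only to a power smaller than four.

The *log canonical threshold* $\operatorname{lct}_y\varphi$ of a holomorphic function $\varphi$ at $y$ is the supremum of those $s\ge0$ for which $|\varphi|^{-2s}$ is integrable on a complex neighborhood of $y$. It is positive if $\varphi\not\equiv0$ near $y$. We use three known facts.

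**(F1)** (Demailly and Kollár [4, Main Theorem 0.2].) Let $\varphi(y,t)$ be holomorphic near $(y_0,t_0)$, and let $0<s<\operatorname{lct}_{y_0}\varphi(\cdot,t_0)$. Then there is a neighborhood $Y$ of $y_0$ such that $\int_Y|\varphi(y,t)|^{-2s}dy$ is bounded for $t$ near $t_0$. Consequently, $\operatorname{lct}_{(y_0,t_0)}\varphi\ge\operatorname{lct}_{y_0}\varphi(\cdot,t_0)$, and $\operatorname{lct}_y\varphi(\cdot,t)$ is lower semicontinuous in $(y,t)$.

**(F2)** (Resolution of singularities [12, 2].) Let $\varphi\not\equiv0$ be real or complex analytic near a point. There is a proper analytic map $\pi$ from a manifold of the same dimension onto a neighborhood of that point, which is an isomorphism over $\{\varphi\ne0\}$, with the following property. Near each point of the manifold, in suitable coordinates, $\varphi\circ\pi$ and $\det\pi'$ are monomials times units.

**(F3)** (Gabrielov's finiteness theorem; see [1, section 3].) If a real analytic map $\psi$ is defined near a compact semianalytic set $X$, the number of isolated points of its fibers in $X$ is uniformly bounded. By the area formula, if source and target have the same dimension, then $\int_X(w\circ\psi)|\det\psi'|\le C\int_{\psi(X)}w$ for all measurable $w\ge0$. For a holomorphic map, the real Jacobian is the squared modulus of the complex one.

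**LEMMA 3.1.** *Let $\varphi(y,r)$ be real analytic near $(y_0,0)$, where $r$ is scalar, and let $0<s<\operatorname{lct}_{y_0}\varphi(\cdot,0)$. Then $w=|\varphi|^{-s}|r|^{-1}(\log|r|)^{-2}$ is integrable on a real neighborhood of $(y_0,0)$.*

*Proof.* By (F1), the function $w_{\mathbf C}=|\varphi|^{-2s}|r|^{-2}(\log|r|)^{-2}$ is integrable on a complex neighborhood of $(y_0,0)$. Apply the real version of (F2) to $r\varphi$. Since $\pi$ is proper, it suffices to prove that $(w\circ\pi)|\det\pi'|$ is integrable near each point of $\pi^{-1}(y_0,0)$.

In coordinates $t$ centered at such a point, $r\circ\pi$ and $\varphi\circ\pi$ are factors of a monomial times a unit, and so are of this form themselves. Extend $\pi$ holomorphically to a small polydisc. There are real numbers $e_i$ and integers $a_i\ge0$, not all zero, such that

$$
(w\circ\pi)|\det\pi'|\asymp\frac{\prod|t_i|^{e_i}}{(\sum a_i\log|t_i|)^{2}},\qquad
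(w_{\mathbf C}\circ\pi)|\det\pi'|^2\asymp\frac{\prod|t_i|^{2e_i}}{(\sum a_i\log|t_i|)^{2}},
$$

for real and complex $t$, respectively. The second function is integrable by (F3). Polar coordinates and the substitution $|t_i|^2\mapsto t_i$ turn the integral of the second right-hand side into a constant multiple of the integral of the first over a small cube in the positive orthant. The other orthants give the same value. □

**DEFINITION 3.2.** *The leading term $F$ is called* mild *if, for every $u\in S$,*

$$
F(u)\ne0\qquad\text{and}\qquad\operatorname{lct}_u\det(F\circ F)'>1/3 .
$$

**THEOREM 3.3.** *Suppose that the leading term of (2.2) is mild. Then, for all $(v^0,\nu^0)$ near $(0,0)$ with $v^0\ne0$, the iterates are well defined, $\{\nu^k\}$ converges, and $2^{-k}\log\|v^k\|$ tends to a finite limit $-\Lambda<0$, which depends on the starting point. For each nonzero linear functional $\ell$ on $V$ and almost every such starting point,*

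$$
2^{-k}\log|\ell(v^k)|\to-\Lambda . \tag{3.1}
$$

*Proof.* In polar coordinates the iteration is the map

$$
T(r,u,\nu)=\big(r^2\|\Phi\|,\ \Phi/\|\Phi\|,\ \nu+r\Omega\big),
$$

which is analytic near $\{0\}\times S\times\{0\}$. Let $C_0$ be a positive bound for $\|\Omega\|$. For small $\delta>0$, the set

$$
X=\{(r,u,\nu)\mid r>0,\ \|\nu\|+2C_0r<\delta\}
$$

satisfies $T(X)\subset X$, because $r^+\le r/2$ on it. Since $r^+\asymp r^2$, the first assertions follow.

For $j=1,2$, let $J_j$ be the Jacobian of $T^j$ with respect to the volume $d(\log r)\,du\,d\nu$. As $\partial/\partial(\log r)=r\,\partial/\partial r$, the function $J_1$ is analytic up to and across $r=0$. So is $J_2=J_1\cdot(J_1\circ T)$.

At $r=0$ the Jacobian matrix is block triangular, and its determinant at $\nu=0$ depends only on $\Phi(0,\cdot,0)$. Since $d(\log r)\,du=\|v\|^{-\dim V}dv$, we obtain

$$
J_2(0,u,0)=\frac{\det(F\circ F)'(u)}{\|F(F(u))\|^{\dim V}} .
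$$

By homogeneity, the threshold of $\det(F\circ F)'$ at $u$ equals that of its restriction to $S$.

Introduce on $X$ the finite measure

$$
d\mathfrak m=\frac{dr\,du\,d\nu}{r\log^2r}.
$$

By mildness, (F1), Lemma 3.1, and the compactness of $S$, there is $s>1/3$ such that $\int_X|J_2|^{-s}d\mathfrak m<\infty$, after reducing $\delta$. Since $J_1\circ T$ is bounded, the same is true of $J_1$.

Let $E\subset X$ be a Borel set, and take all preimages in $X$. Using (F3) and $|\log r^+|\asymp|\log r|$, we get

$$
\int_{T^{-j}E}|J_j|\,d\mathfrak m\le C\,\mathfrak m(E),\qquad j=1,2 .
$$

Put $\theta=s/(1+s)$, so that $\theta>1/4$. Hölder's inequality gives

$$
\mathfrak m(T^{-j}E)\le\Big(\int_{T^{-j}E}|J_j|\,d\mathfrak m\Big)^{\theta}\Big(\int_X|J_j|^{-s}d\mathfrak m\Big)^{1-\theta}\le C\,\mathfrak m(E)^\theta .
$$

We may assume that $C\ge1$. Iterating, we obtain

$$
\mathfrak m(T^{-k}E)\le C^{1/(1-\theta)}\,\mathfrak m(E)^{\theta^{\lceil k/2\rceil}},\qquad k\ge1 . \tag{3.2}
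$$

Choose $\gamma$ with $\theta^{-1/2}<\gamma<2$, and let $E_k$ be the subset of $X$ where $|\ell(u)|\le\exp(-\gamma^k)$. Then $\mathfrak m(E_k)\le C\exp(-\gamma^k)$, and (3.2) yields

$$
\mathfrak m(T^{-k}E_k)\le C\exp\big(-\theta^{1/2}(\gamma\theta^{1/2})^k\big).
$$

These bounds are summable. By the Borel–Cantelli lemma, for almost every starting point,

$$
|\ell(v^k)|\ge\exp(-\gamma^k)\,\|v^k\|
$$

for all large $k$. Since $\gamma<2$ and $|\ell(v^k)|\le\|\ell\|\,\|v^k\|$, this proves (3.1). □

The strict inequality in Definition 3.2 cannot be relaxed.

*Example 3.1.* Consider the iteration $v^+=F(v)=(v_2^2,v_1^2)$. Then $\det(F\circ F)'=16v_1^3v_2^3$, whose threshold is at least $1/3$ on $S$, with equality on the axes. From the open set $0<|v_2^0|<|v_1^0|^2<1$, the component $|v_1^k|$ increases at every second step.

## 4. Applications to stabilized SQP

We first show that the map (2.1) is mild for generic $(H,D)$. We then derive the convergence theorem, and finally construct the counterexample.

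### 4.1. The leading term is generically mild

Throughout this subsection $n\ge2$, and $B$ and $G$ are fixed and arbitrary. We also fix $H$ such that

$$
K\text{ is nonsingular and the quadratic form }Q\text{ is nondegenerate.} \tag{4.1}
$$

We regard $D\in\mathbf S_3$ as a parameter and write $F(v,D)$.

**LEMMA 4.1.** *The set of those $D$ for which $F(\cdot,D)$ has no zeros on $S$ is open and has full measure.*

*Proof.* Openness follows from compactness. If $x=0$ and $\eta\ne0$, then $c(v)=-\hat\sigma(v)\eta\ne0$. By homogeneity it remains to consider $\|x\|=1$.

For fixed $x$, the equation $c(v)=0$ has the form $\hat\sigma(x,\eta)\eta=b$. If $b=0$, then $\eta=0$. Otherwise $\eta=tb$, where $t$ solves the nontrivial polynomial equation $t^2\hat\sigma(x,tb)^2=1$. Hence the semialgebraic set $\{v\mid\|x\|=1,\ c(v)=0\}$ has dimension at most $n-1$.

For each $v$ in this set, the equation $\frac12D[x,x]+p(v)=0$ imposes $n$ independent affine conditions on $D$. The exceptional $D$ therefore form a semialgebraic set of dimension less than $\dim\mathbf S_3$; see [3, section 2.8]. □

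The next iterate $v^+=(x^+,\eta^+)=F(v,D)$ depends on $D$ only through $y=\frac12D[x,x]$:

$$
v^+=K^{-1}\big(y+p(v),\ c(v)\big).
$$

For $x\ne0$, the vector $y$ takes all values in $\mathbf R^n$. Define

$$
\chi(v,y)=Q(v^+)\big(2\langle y,x^+\rangle+\langle W(v^+)x,x\rangle\big). \tag{4.2}
$$

By Lemma 2.2, this function is analytic where $v\ne0$ and $v^+\ne0$.

**LEMMA 4.2.** *Let $(v_0,y_0)$ be a point with $x_0\ne0$ and $v_0^+\ne0$. Let $Z=\{Q=0\}$ if $Q(v_0)=0$, and let $Z=V$ otherwise. Then neither $\chi$ nor the exterior product $x\wedge x^+$ vanishes identically on $Z\times\mathbf R^n$ near $(v_0,y_0)$.*

*Proof.* By (4.1), $Z$ is an analytic manifold near $v_0$. Suppose that one of the two functions vanishes identically. For fixed $v$, it is analytic in $y$ on $\mathbf R^n$ with at most one point removed, which is a connected set. Hence it vanishes for all such $y$ and all $v\in Z$ near $v_0$.

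*Case $\rho<n$.* Let $Py$ be the first component of $K^{-1}(y,0)$. The matrix $P$ is symmetric and its range is $\ker B\ne\{0\}$, since $K^{-1}(H\xi,0)=(\xi,0)$ for $\xi\in\ker B$. As $QW$ is homogeneous of degree three, for $y\ne0$ we have

$$
\lim_{t\to+\infty}t^{-4}\chi(v,ty)=2\,Q(K^{-1}(y,0))\,\langle Py,y\rangle .
$$

The last factor is a nonzero polynomial in $y$. So is $Q(K^{-1}(y,0))$, because it is positive at $y=H\xi$ for $\xi\in\ker B\setminus\{0\}$. Thus $\chi(v,\cdot)\not\equiv0$.

It must therefore be $x\wedge x^+$ that vanishes. As $y$ varies, $x^+$ fills a translate of $\ker B$, so $\ker B=\mathbf Rx$. Hence $x$ stays on one fixed line for all $v\in Z$ near $v_0$, and these $v$ lie in a hyperplane of $V$. This is impossible if $Z=V$. If $Z=\{Q=0\}$, then $Q$ would vanish on that hyperplane. This too is impossible, since $Q$ is positive definite on a subspace of dimension $n\ge2$.

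*Case $\rho=n$.* Now $B:\mathbf R^n\to R$ is bijective and $Bx^+=c(v)$. For $\zeta\in R\setminus\{0\}$ and $y=tB^{\rm T}\zeta$, we have $v^+=t(0,\zeta)+O(1)$. By (2.6),

$$
\lim_{t\to+\infty}t^{-3}\chi(v,tB^{\rm T}\zeta)=Q(0,\zeta)\,\langle\zeta,\ 2c(v)+G[x,x]\rangle .
$$

Thus vanishing of $\chi$ gives $2c(v)+(I-\Pi)G[x,x]=0$, while vanishing of $x\wedge x^+$ gives $c(v)\in\mathbf RBx$. In either case there is a vector $b(x)\in R$, depending only on $x$, such that

$$
\hat\sigma(v)\eta\in b(x)+\mathbf RBx\qquad\text{for all }v\in Z\text{ near }v_0 . \tag{4.3}
$$

We claim that, arbitrarily close to $v_0$, there are a point $(x_1,\eta_1)$ and a nondegenerate planar ellipse $\eta(t)=\eta_*+a_1\cos t+a_2\sin t$ through $\eta_1$ with $(x_1,\eta(t))\in Z$ for all $t$. This is clear if $Z=V$. Otherwise choose $(x_1,\eta_1)\in Z$ at which $Q_\eta\ne0$. Such points exist because $\{Q_\eta=0\}$ is a subspace of codimension $\rho\ge2$. The set $\{\eta\mid Q(x_1,\eta)=0\}$ is then a nondegenerate ellipsoid, and the claim follows.

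Choose a linear functional $\ell$ on $R$ that annihilates $Bx_1$ and is not constant on the ellipse. By (4.3), the product

$$
\hat\sigma(x_1,\eta(t))^2\,\ell(\eta(t))^2
$$

is constant on an interval. Both factors are trigonometric polynomials, the first positive and the second nonconstant. Degrees add under multiplication, so this is a contradiction. □

**LEMMA 4.3.** *Let $\varphi$ be a polynomial on $\mathbf C^k$ that is affine in each variable, and let $b\ne0$ be any of its coefficients. For $0<s<1$ and a bounded polydisc $\Delta$,*

$$
\int_\Delta|\varphi|^{-2s}\le C|b|^{-2s},
$$

*where $C$ depends only on $s$ and $\Delta$.*

*Proof.* On a bounded disc, $\int|b_1t+b_0|^{-2s}dt\le C\max\{|b_0|,|b_1|\}^{-2s}$. Write $\varphi=t_k\varphi_1+\varphi_0$, integrate in $t_k$, and apply induction to whichever of $\varphi_0,\varphi_1$ has the coefficient $b$. □

Put $J^+(v,D)=J(F(v,D),D)$. By the chain rule and Lemma 2.2, the Jacobian of $F(\cdot,D)\circ F(\cdot,D)$ equals $JJ^+$ up to a unit. The following proposition is the main step. Its threshold is taken jointly in $v$ and $D$.

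**PROPOSITION 4.4.** *Assume (4.1). At every real point $(v_0,D_0)$ with $v_0\ne0$ and $F(v_0,D_0)\ne0$,*

$$
\operatorname{lct}_{(v_0,D_0)}(JJ^+)>1/3 .
$$

*Proof.* All integrals below are over small complex neighborhoods, and $0<s<1$.

*Step 1: $|J|^{-2s}$ is integrable near every real point $(v,D)$ with $v\neq0$.* For complex $x\ne0$, take a unitary basis $e_1=x/\|x\|,e_2,\dots,e_n$, and use the coordinates $D_{ijk}=D[e_i,e_j,e_k]$, $i\le j\le k$. This linear change of coordinates and its inverse are bounded independently of $x$.

The matrix with entries $e_i^{\rm T}(D[x]+W)e_j$ has the form $\|x\|D_{1ij}+W_{ij}$, and the coordinate $D_{1ii}$ occurs only in its $i$th diagonal entry. Thus $J$ is affine in each $D_{1ii}$, and the coefficient of their product has modulus $|Q|\,\|x\|^n$. By Lemma 4.3, on any bounded set of $D$,

$$
\int|J(v,D)|^{-2s}\,dD\le C\,|Q(v)|^{-2s}\|x\|^{-2ns}. \tag{4.4}
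$$

Near a real point with $x=0$, the form $Q$ does not vanish and $\|x\|^{-2ns}$ is integrable. Near a real point with $x\ne0$, the function $|Q|^{-2s}$ is integrable because $Q'\ne0$. This proves the claim.

Applying (F3) to the map $(v,D)\mapsto(F(v,D),D)$, whose Jacobian is $J$ times a unit, we also obtain

$$
\int|J|^{2}\,|J^+|^{-2s}<\infty . \tag{4.5}
$$

*Step 2: the case $x_0=0$.* Here $v_0^+=K^{-1}(0,-\hat\sigma(v_0)\eta_0)$ does not depend on $D$. Moreover, $x_0^+\ne0$ and $Q(v_0^+)=\hat\sigma(v_0^+)^2>0$. By (4.4), the function $J^+(v_0,\cdot)$ has threshold at least one. By (F1), so does $J^+$. Step 1 and the Cauchy–Schwarz inequality give $\operatorname{lct}(JJ^+)\ge1/2$.

*Step 3: a joint estimate when $x_0\ne0$.* We show that there is $\beta>0$, independent of $s$, such that

$$
\int|J|^{-2s}\,|J^+|^{-2\beta}<\infty . \tag{4.6}
$$

Let $e_1=x$, and let $e_2,\dots,e_n$ be fixed real vectors completing $x_0$ to a basis. Then $v$ and the numbers $D_{ijk}=D[e_i,e_j,e_k]$ are local coordinates. Divide the latter into three groups:

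$$
D_{\rm I}=(D_{11i})_{i\ge1},\qquad D_{\rm II}=(D_{1ij})_{2\le i\le j},\qquad D_{\rm III}=(D_{ijk})_{2\le i\le j\le k}.
$$

For given $v$, the group $D_{\rm I}$ determines $y$ and is determined by it. So $v^+$ depends only on $(v,D_{\rm I})$, and $J$ does not depend on $D_{\rm III}$.

We integrate first in $D_{\rm III}$. Write $x^+=\sum\alpha_ke_k$ and $\alpha'=(\alpha_2,\dots,\alpha_n)$. Up to a unit, $J^+=Q(v^+)\det M^+$, where

$$
M^+_{ij}=\sum_k\alpha_kD_{kij}+e_i^{\rm T}W(v^+)e_j .
$$

The first row and column of $M^+$ do not involve $D_{\rm III}$, and $Q(v^+)M^+_{11}=\chi$. In the remaining block, $D_{\rm III}$ enters through $\sum_{k\ge2}\alpha_kD_{kij}$.

Make a unitary change of coordinates in the last $n-1$ indices, as in Step 1, with $\alpha'$ in place of $x$. Then $Q(v^+)\det M^+$ is affine in each of $n-1$ coordinates from $D_{\rm III}$, and the coefficient of their product has modulus $\|\alpha'\|^{n-1}|\chi|$. By continuity in $v^+$, this also holds when $Q(v^+)=0$.

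By Lemma 4.2, there is $i\ge2$ such that

$$
\Gamma=\alpha_i^{\,n-1}\chi ,
$$

a holomorphic function of $(v,D_{\rm I})$, does not vanish identically for $v\in Z$. For $0<\beta<1$, Lemma 4.3 gives

$$
\int|J^+|^{-2\beta}\,dD_{\rm III}\le C|\Gamma|^{-2\beta}. \tag{4.7}
$$

Next we integrate in $D_{\rm II}$, for $v$ with $Q(v)\ne0$. Up to a unit, $J=Q\det M$, where $M_{ij}=D_{1ij}+W_{ij}$ and $W_{ij}=e_i^{\rm T}W(v)e_j$. The determinant is affine in each of $D_{122},\dots,D_{1nn}$. The coefficients of $\prod_{i\ge2}D_{1ii}$ and of $\prod_{i\ge3}D_{1ii}$ are, respectively,

$$
b_1=D_{111}+W_{11},\qquad b_2=b_1W_{22}-(D_{112}+W_{12})(D_{112}+W_{21}).
$$

With $b=\max\{|b_1|,|b_2|\}$, Lemma 4.3 gives

$$
\int|J|^{-2s}\,dD_{\rm II}\le C|Q|^{-2s}b^{-2s}. \tag{4.8}
$$

The integral of $|t-t_0|^{-5/3}$ over a fixed disc is bounded uniformly in $t_0\in\mathbf C$. Since $-b_2$ is a monic quadratic polynomial in $D_{112}$, the Cauchy–Schwarz inequality bounds $\int|b_2|^{-5/6}dD_{112}$ uniformly in its coefficients. Hence

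$$
\int b^{-5/2}\,dD_{\rm I}\le\int|b_1|^{-5/3}|b_2|^{-5/6}\,dD_{\rm I}\le C, \tag{4.9}
$$

uniformly in $v$, however large $W(v)$ may be.

By Young's inequality, $b^{-2s}|\Gamma|^{-2\beta}\le1+b^{-5/2}+|\Gamma|^{-10\beta}$. In view of (4.7)–(4.9), the integral in (4.6) is therefore at most

$$
C+C\int|Q|^{-2s}|\Gamma|^{-10\beta}\,dv\,dD_{\rm I}.
$$

If $Q(v_0)\ne0$, this is finite for small $\beta$, because $\Gamma\not\equiv0$. If $Q(v_0)=0$, take $t=Q$ as one of the coordinates. The restriction of $\Gamma$ to $\{t=0\}$ has a positive threshold. Choose $\beta\in(0,1)$ with $5\beta$ below it. By (F1), the integrals of $|\Gamma|^{-10\beta}$ over the slices $\{t=\text{const}\}$ are bounded, and $|t|^{-2s}$ is integrable. This proves (4.6).

*Step 4: interpolation.* By (4.5), (4.6), and Hölder's inequality, $|J|^{-2s_1}|J^+|^{-2s_2}$ is integrable for

$$
s_1=(1-\tau)s-\tau,\qquad s_2=(1-\tau)\beta+\tau s,\qquad 0<\tau<1 .
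$$

Take $\tau$ slightly smaller than $1/3$, so that $1-2\tau>1/3$ and $(1-\tau)\beta+\tau>1/3$. For $s$ close to one, both $s_1$ and $s_2$ exceed $1/3$. Since $J$ and $J^+$ are bounded, the proposition follows. □

We now pass from the joint threshold to the threshold for fixed real $D$. Fubini's theorem is not enough, since the real parameters form a null set among the complex ones. We use the standard argument that combines resolution of singularities with Sard's theorem; compare [4, section 3].

**PROPOSITION 4.5.** *Let $n\ge2$. For arbitrary $B$ and $G$, the pairs $(H,D)$ for which $K$ is nonsingular and the map (2.1) is mild form an open set of full measure in $\mathbf S_2\times\mathbf S_3$. For every $H$ satisfying (4.1), this set contains $(H,D)$ for almost all $D$.*

*Proof.* Openness follows from the lower semicontinuity in (F1) and the compactness of $S$.

Condition (4.1) says that two polynomials in $H$ do not vanish. It holds when $H$ is the orthogonal projector onto $\ker B$, since then $K$ is injective and $Q=\|Hx\|^2+2\|B^{\rm T}\eta\|^2+\|Bx\|^2$. So it holds for almost all $H$, and it remains to prove the last assertion.

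Let $(v_0,D_0)$ be as in Proposition 4.4, and put $\varphi=JJ^+$. Choose $s>1/3$ and a complex neighborhood $Y\times\Theta$ of $(v_0,D_0)$ on which $|\varphi|^{-2s}$ is integrable and $\varphi$ has a resolution $\pi$ as in (F2). Take a countable atlas of charts $w$ in which

$$
|\varphi\circ\pi|^{-2s}|\det\pi'|^2\asymp\prod|w_i|^{2e_i}.
$$

Integrability implies that $e_i>-1$ whenever $\{w_i=0\}$ meets the chart.

Let $\pi_2$ be the $D$-component of $\pi$. Call $D$ *exceptional* if it is a critical value of the restriction of $\pi_2$ to a coordinate subspace $\{w_I=0\}$ of some chart, where $I=\emptyset$ is allowed. Each of these critical sets is analytic. It is therefore a countable union of complex manifolds on which $\pi_2$ has constant rank smaller than $\dim\mathbf S_3$. By the rank theorem, the exceptional values lie in countably many complex submanifolds of positive codimension. Each of these meets the real space $\mathbf S_3$ in a null set.

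Suppose that $D$ is not exceptional. Near any point of $\pi_2^{-1}(D)$, the components of $\pi_2$ and the coordinates $w_i$ vanishing at that point can be completed to a coordinate system. Thus $\pi_2^{-1}(D)$ is a manifold, and the Jacobian of the restriction of $\pi$ to it equals $\det\pi'$ up to a unit. The pullback of $|\varphi(v,D)|^{-2s}dv$ is consequently locally integrable on this manifold. The restriction is proper and maps onto $Y\times\{D\}$. Hence $\operatorname{lct}_v\varphi(\cdot,D)\ge s$ for all $v\in Y$.

Countably many of the neighborhoods $Y\times\Theta$ cover the product of $S$ and the set in Lemma 4.1. This proves the assertion. □

### 4.2. Primal convergence from almost every starting point

We return to the general problem (1.1).

**THEOREM 4.6.** *Let $n\ge2$, let $h$ and $g$ be real analytic near a feasible point $\bar x$, and let $(\bar\lambda,\bar\mu)$ satisfy $\bar\mu_A>0$ and $\bar\mu_N=0$. There is an open set $\mathcal G\subset\mathbf S_2\times\mathbf S_3$ of full measure with the following property.*

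*Let $f$ be any function, real analytic near $\bar x$, such that $(\bar\lambda,\bar\mu)\in\mathcal M(\bar x)$ and $(f''(\bar x),f'''(\bar x))\in\mathcal G$. Then, from almost every starting point in a neighborhood of $(\bar x,\bar\lambda,\bar\mu)$, sSQP generates an infinite sequence converging to a point of $\{\bar x\}\times\mathcal M(\bar x)$. There is $\Lambda>0$, depending on the starting point, such that*

$$
\lim_{k\to\infty}2^{-k}\log|x_i^k-\bar x_i|=-\Lambda,\qquad i=1,\dots,n. \tag{4.10}
$$

*In particular, (1.4) holds, and $\{x^k\}$ converges Q-superlinearly with Q-order two.*

*Proof.* Assume that $\bar x=0$. Apply the notation of section 2 to the equality constraints $(h,g_A)=0$ with the multiplier $(\bar\lambda,\bar\mu_A)$. The pair $(H,D)$ differs from $(f''(0),f'''(0))$ by a translation that does not depend on $f$. Let $\mathcal G$ be the corresponding translate of the set in Proposition 4.5.

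Near $\bar z=(\bar x,\bar\lambda,\bar\mu)$, we have $\min\{\mu_A,-g_A\}=-g_A$ and $\min\{\mu_N,-g_N\}=\mu_N$. If $z$ and $z^+$ are both near $\bar z$, then (1.3) is equivalent to the linear system in which $\mu_N^+=0$ and the constraints indexed by $A$ hold as equalities.

For $\mu_N=0$, this is the sSQP system of the equality-constrained problem. Its unique solution is given by Lemma 2.1. It is close to $z$, and hence is the closest solution of (1.3). Theorem 3.3, applied to the functionals $\ell(v)=x_i$, proves the assertion for almost every starting point in the subspace $\{\mu_N=0\}$. This completes the proof when $N=\emptyset$.

For general $\mu_N$, repeat the proof of Lemma 2.1 with $\mu_N$ appended to $v$. The linear part of the residual at $\bar z$ becomes

$$
(Hx+B^{\rm T}\eta+g_N'(0)^{\rm T}\mu_N,\ Bx,\ \mu_N),
$$

which is still nonsingular. Apart from the corresponding change of $\hat\sigma$, the system (2.3) acquires only a known right-hand side term, which comes from the contribution of $\mu_N$ to the Hessian.

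The first step is therefore well defined and small. It is an analytic map into $\{\mu_N=0\}$, defined on a ball around $\bar z$ with the affine set of solutions removed. This domain is connected, because the removed set has codimension at least $n\ge2$. By mildness, the restriction of the map to $\{\mu_N=0\}$ has a nonzero Jacobian somewhere. Hence the map is a submersion almost everywhere, and preimages of null sets under it are null. The theorem follows. □

*Remark 4.1.* Suppose that an analytic problem with $n\ge2$ satisfies SOSC with a strictly complementary multiplier. Add to $f$ a small polynomial in $x-\bar x$ with terms of degrees two and three. This preserves the feasible set, $\mathcal M(\bar x)$, and SOSC, and for almost every such polynomial Theorem 4.6 applies. If (4.1) already holds, almost every purely cubic term suffices. The conclusion then persists under all sufficiently small further changes of $f''(\bar x)$ and $f'''(\bar x)$, and under arbitrary analytic changes of higher order.

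### 4.3. A convex problem with failure from almost every starting point

At a weakly active constraint, one sSQP step can map an open set into the subspace $\{\mu=0\}$. We use this to send almost all trajectories into a cycle of error directions that passes through the dual axis.

Let $n=m=1$ and $l=0$. For $\varepsilon>0$, put

$$
\alpha=\tfrac14\sqrt{1+\tfrac{25}{16}\varepsilon^2},\qquad
\varphi(y)=y+\tfrac54\alpha y^2+\sum_{j=3}^7c_jy^j,\qquad
\gamma(y)=y+\alpha y^2,
$$

and define

$$
f(x)=\int_0^x\varphi(\varepsilon t)\,dt,\qquad g(x)=\gamma(\varepsilon x)/\varepsilon . \tag{4.11}
$$

The function $g$ is convex, and $(\bar x,\bar\mu)=(0,0)$ is a KKT point. Since $g'(0)=1$ and $f''(0)=\varepsilon$, LICQ and SOSC hold.

**THEOREM 4.7.** *For every sufficiently small $\varepsilon>0$, the coefficients $c_3,\dots,c_7$ can be chosen so that $f$ is strongly convex on $\mathbf R$ and the following holds. For almost every $(x^0,\mu^0)$ near $(0,0)$ with $\mu^0\ge0$, the sSQP sequence for (4.11) is infinite and converges Q-quadratically to $(0,0)$, but there is $k_0$ such that*

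$$
x^{k}/x^{k+1}\to0\qquad\text{along }k=k_0+4j,\ \ j\to\infty .
$$

*Proof.* We use the variables $z=(y,\mu)$, where $y=\varepsilon x$. Set

$$
\begin{gathered}
\varsigma=\varepsilon\sigma=\Big(\varepsilon^2\big(\varphi(y)+\mu\gamma'(y)\big)^2+\min\{\varepsilon\mu,-\gamma(y)\}^2\Big)^{1/2},\\
a=\varphi'(y)+2\alpha\mu,\qquad b=\gamma'(y),\\
P_1=y\varphi'(y)-\varphi(y)+2\alpha y\mu,\qquad P_2=\alpha y^2-\varsigma\mu .
\end{gathered}
$$

The system (1.3) becomes

$$
ay^++b\mu^+=P_1,\qquad 0\le\mu^+\perp P_2-by^++\varsigma\mu^+\ge0 .
$$

Near the origin it has a unique solution. If $bP_1\le aP_2$, then $z^+=(P_1/a,0)$. Otherwise $\mu^+>0$, we call the step *active*, and

$$
y^+=\frac{bP_2+\varsigma P_1}{b^2+a\varsigma},\qquad
\mu^+=\frac{bP_1-aP_2}{b^2+a\varsigma}. \tag{4.12}
$$

In both cases $\|z^+\|=O(\|z\|^2)$, which gives local Q-quadratic convergence.

*Step 1: the cycle.* Start at $z_0=(\pm t,0)$ with small $t>0$. The first step is active, and

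$$
z_1=(\alpha t^2,\ \alpha t^2/4)+O(t^3).
$$

At $z_1$, the choice of $\alpha$ gives $\varsigma=4\alpha^2t^2+O(t^3)$. Hence $P_2=O(t^5)$, while $P_1=\frac74\alpha^3t^4+O(t^5)$. Therefore

$$
y_2=O(t^5),\qquad\mu_2=\tfrac74\alpha^3t^4+O(t^5).
$$

At $z_2$ we have $P_1=O(t^9)$ and $P_2=-\varepsilon\mu_2^2+O(t^9)$. With $d=\varepsilon\mu_2^2\asymp t^8$, this gives

$$
z_3=(-d,d)+O(td).
$$

At $z_3$ we have $P_1=-\frac34\alpha d^2+O(td^2)$ and $P_2=(\alpha-\varepsilon)d^2+O(td^2)$. For small $\varepsilon$ this step is not active, and $z_4=(y_4,0)$ with $y_4<0$.

So any trajectory that reaches a point $(y,0)$ with $y\ne0$ returns to the negative $y$-axis every four steps and never terminates.

*Step 2: the choice of the coefficients.* Let $z_0=(-t,0)$. Then $\varsigma=-\varepsilon\varphi(-t)$ at $z_0$, and $\varsigma/t^2$ is analytic and positive at $z_1$. Thus $y_2$ extends analytically to $t=0$ as a function of $(t,c_3,\dots,c_7)$. From (4.12),

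$$
\frac{\partial\mu_1}{\partial c_j}=(j-1)(-t)^j+O(t^{j+1}),\qquad
\frac{\partial y_1}{\partial c_j}=O(t^{j+1}).
$$

At $z_1$ we have $\partial(\varsigma\mu)/\partial\mu=\kappa t^2+O(t^3)$, where $\kappa$ does not depend on the $c_j$. Moreover, $\kappa>0$, because $\varsigma$ increases with $\mu$ there. The explicit dependence of the second step on $c_j$ contributes $O(t^{2j+2})$ to $\partial y_2/\partial c_j$. Consequently,

$$
\frac{\partial y_2}{\partial c_j}=-\kappa(j-1)(-t)^{j+2}+O(t^{j+3}).
$$

The Taylor coefficient of $t^{j+2}$ in $y_2$ is therefore affine in $c_j$ with nonzero slope, and it is independent of $c_i$ for $i>j$. Choose $c_3,\dots,c_6$ successively so that the coefficients of $t^5,\dots,t^8$ vanish. Then choose $c_7$ so large that $\varphi'\ge1/2$ on $\mathbf R$, which makes $f$ strongly convex.

Now $y_2=O(t^9)$ and $|y_3|\asymp t^8$, so $y_2/y_3=O(t)$. It remains to prove that almost every trajectory reaches a point $(y,0)$ with $y\ne0$.

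*Step 3: trajectories with only active steps.* Let $\Xi$ be the set of starting points in a small half-disc $\{\mu\ge0\}$ for which $\mu^k>0$ for all $k\ge1$. The radius is chosen after $\varepsilon$ and the $c_j$. We show that $\Xi$ is null.

Put

$$
p_1=5y^2+8y\mu,\qquad
p_2=4y^2-\frac4\alpha\,\mu\big(\varepsilon^2(y+\mu)^2+\min\{\varepsilon\mu,-y\}^2\big)^{1/2}.
$$

Note that $4/\alpha\le16$ and $4/\alpha\to16$ as $\varepsilon\to0$. We have $(P_1,P_2)=\frac\alpha4(p_1,p_2)+O(\|z\|^3)$, and an active step gives

$$
z^+=\tfrac\alpha4\,(p_2,\ p_1-p_2)+O(\|z\|^3).
$$

We describe directions by $\tau=\mu/y$ or by $\omega=-y/\mu$. For small $\varepsilon$, the following three sectors do not meet $\Xi$.

(a) *The sector $3\varepsilon\le\omega\le7$.* Here

$$
(p_1-p_2)/\mu^2\le-\omega(8-\omega)+16\varepsilon\sqrt{1+(1-\omega)^2}<0,
$$

because $24>16\sqrt2$. So the step is not active.

(b) *The sector $0\le\omega\le2\varepsilon$.* With $\omega=\varepsilon\theta$, we have $p_2<0$ and, as $\varepsilon\to0$,

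$$
\frac{p_1}{p_2}\to\frac{\theta}{2\sqrt{1+\min\{\theta,1\}^2}}\in[0,1/\sqrt2]
$$

uniformly. The image has $\omega^+$ close to $1/(1-p_1/p_2)$, and so lies in sector (a).

(c) *The sector $y\ge0$, $\mu\ge y/3$.* Here $p_1\ge0$, $p_2<0$, and $-p_2\ge p_1/7$. So $\omega^+$ is close to a number in $[1/8,1]$, and the image again lies in sector (a).

All iterates of a point of $\Xi$ therefore lie in the four remaining sectors

$$
\begin{aligned}
U_1&=\{y>0,\ 0\le\tau\le1/8\}, & U_2&=\{y>0,\ 1/8\le\tau\le1/3\},\\
U_3&=\{y<0,\ 2\varepsilon\le\omega\le3\varepsilon\}, & U_4&=\{y<0,\ -1/7\le\tau\le0\}.
\end{aligned}
$$

As $\varepsilon\to0$, the following limits hold in $C^1$ with respect to $\tau$ or $\theta=\omega/\varepsilon$:

$$
\frac{p_2}{p_1}\to\frac{4-16\tau}{5+8\tau}\ \text{ on }U_1\cup U_2,\qquad
\frac{p_1}{p_2}\to\frac{\theta}{2\sqrt2}\ \text{ on }U_3,\qquad
\frac{p_1}{p_2}\to\frac{5+8\tau}{4}\ \text{ on }U_4 . \tag{4.13}
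$$

Also, $p_1>0$ on $U_1\cup U_2$, $p_2<0$ on $U_3$, and $p_2>0$ on $U_4$. For points of $\Xi$ this restricts the transitions as follows:

- From $U_1$, the image has $y^+>0$ and $\tau^+>1/5$, so it lies in $U_2$.
- From $U_2$, the image has $|y^+|<\mu^+$, so it lies in $U_3$.
- From $U_3$, the image has $y^+<0$ and $\omega^+>1$, so it lies in $U_4$.
- From $U_4$, the image has $y^+>0$, so it lies in $U_1\cup U_2$.

Thus at least one of any four consecutive iterates lies in $U_3$.

On each $U_i$ the minimum in $\varsigma$ is attained by one fixed argument. In polar coordinates $(r,\vartheta)$, the map (4.12) is therefore analytic on $U_i$ up to $r=0$, with $r^+=O(r^2)$. By (4.13), there is $c\in(0,1)$, independent of $\varepsilon$, such that at $r=0$

$$
|\partial\vartheta^+/\partial\vartheta|\ge c\ \text{ on }U_1,U_2,U_4,\qquad
|\partial\vartheta^+/\partial\vartheta|\ge c/\varepsilon\ \text{ on }U_3 . \tag{4.14}
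$$

Consider two points of the same sector whose coordinate differences satisfy $|\Delta r|\le\delta|\Delta\vartheta|$. If $\delta$ and then the radius are small enough, the mean value theorem shows that one step multiplies $|\Delta\vartheta|$ by at least half the bound in (4.14). It also preserves the inequality $|\Delta r|\le\delta|\Delta\vartheta|$, since $|\Delta r^+|=O(r)(|\Delta r|+|\Delta\vartheta|)$, where $r$ is the larger of the two radii.

Hence two points of $\Xi$ with the same radius, and with the same itinerary of sectors for $4k$ steps, differ in angle by at most $\pi(16\varepsilon/c^4)^k$. There are at most $4^{4k}$ such itineraries. If $\varepsilon<c^4/4^6$, then $\Xi$ meets each circle in a set of length zero. So $\Xi$ is null.

*Step 4: finite termination.* It remains to exclude trajectories for which the first $k\ge1$ with $\mu^k=0$ also has $y^k=0$. Then $z^{k-1}$ lies in the null set $\{P_1=0\}$, and all earlier steps are active.

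An active step is given by one of two maps, obtained from (4.12) by replacing the minimum in $\varsigma$ by one of its arguments. Both are analytic on a punctured disc. In the coordinates $(\log r,\vartheta)$, their Jacobians tend to $2\,\partial\vartheta^+/\partial\vartheta$ as $r\to0$, so by (4.14) neither Jacobian vanishes identically. Preimages of null sets under these maps are therefore null. Taking the union over $k$ completes the proof. □

*Remark 4.2.* The phenomenon is not confined to $n=1$. Add variables $w$ and the term $\|w\|^2/2$ to the objective. These variables vanish after one step. If $(y,\mu)$ is small and close in direction to $(-1,1)$, and $\|w\|<|y|$, the first step lands on the negative $y$-axis, as at $z_3$ in Step 1. Thus failure occurs from an open set of starting points in every dimension.

## 5. Concluding remarks

For analytic problems in at least two variables, near a strictly complementary multiplier, the unmodified sSQP method has primal Q-order two for generic second and third derivatives of the objective and almost all starting points. No constraint qualification is needed. In this setting, trajectories like the one in [16] are exceptional. Outside it they can be the rule, even for a strongly convex problem satisfying LICQ.

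The problem in Theorem 4.7 both violates strict complementarity and has specially chosen coefficients. We do not know whether either strict complementarity or genericity can be dropped on its own while retaining primal superlinear convergence from almost every starting point. Our proof also does not cover data that are only finitely or infinitely differentiable, because (F1)–(F3) require analyticity. Finally, Theorem 3.3 is not specific to sSQP. For any method whose iteration has the form (2.2), it gives a sufficient condition, involving only the leading term, for each component of the error to converge with Q-order two from almost every nearby starting point.

## REFERENCES

[1] E. Bierstone and P. D. Milman, *Semianalytic and subanalytic sets*, Publ. Math. Inst. Hautes Études Sci., 67 (1988), pp. 5–42.

[2] E. Bierstone and P. D. Milman, *Canonical desingularization in characteristic zero by blowing up the maximum strata of a local invariant*, Invent. Math., 128 (1997), pp. 207–302.

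[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer-Verlag, Berlin, 1998.

[4] J.-P. Demailly and J. Kollár, *Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds*, Ann. Sci. École Norm. Sup. (4), 34 (2001), pp. 525–556.

[5] C. Favre and M. Jonsson, *Brolin's theorem for curves in two complex dimensions*, Ann. Inst. Fourier (Grenoble), 53 (2003), pp. 1461–1501.

[6] D. Fernández, *A quasi-Newton strategy for the sSQP method for variational inequality and optimization problems*, Math. Program., 137 (2013), pp. 199–223.

[7] D. Fernández, A. F. Izmailov, and M. V. Solodov, *Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization*, SIAM J. Optim., 20 (2010), pp. 3312–3334.

[8] D. Fernández and M. Solodov, *Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems*, Math. Program., 125 (2010), pp. 47–73.

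[9] J. E. Fornæss and N. Sibony, *Complex dynamics in higher dimension. II*, in Modern Methods in Complex Analysis, Ann. of Math. Stud. 137, Princeton University Press, Princeton, NJ, 1995, pp. 135–182.

[10] N. I. M. Gould, D. Orban, A. Sartenaer, and Ph. L. Toint, *Componentwise fast convergence in the solution of full-rank systems of nonlinear equations*, Math. Program., 92 (2002), pp. 481–508.

[11] W. W. Hager, *Stabilized sequential quadratic programming*, Comput. Optim. Appl., 12 (1999), pp. 253–273.

[12] H. Hironaka, *Resolution of singularities of an algebraic variety over a field of characteristic zero. I, II*, Ann. of Math. (2), 79 (1964), pp. 109–326.

[13] A. F. Izmailov and M. V. Solodov, *Stabilized SQP revisited*, Math. Program., 133 (2012), pp. 93–120.

[14] Y. Matsuzawa, *Growth of local height functions along orbits of self-morphisms on projective varieties*, arXiv:2005.08093, 2020.

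[15] S. J. Wright, *Superlinear convergence of a stabilized SQP method to a degenerate solution*, Comput. Optim. Appl., 11 (1998), pp. 253–275.

[16] Y. Wu, Y. Wang, and Y. Hu, *On primal superlinear convergence of stabilized sequential quadratic programming*, arXiv:2611.36313, 2026.
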